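\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\1{\mathbf 1}
\def\cS{\mathcal S}\def\cA{\mathcal A}\def\I{\mathcal I}\def\F{\mathcal F}
\def\Q{\mathcal Q}\def\C{\mathcal C}\def\cR{\mathcal R}\def\U{\mathcal U}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\dist}{dist}

\title{On Solution Selection by Average-Reward Q-Learning\\ in Weakly Communicating Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

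\begin{document}
\maketitle

\begin{abstract}
In a weakly communicating Markov decision process, Q-learning based on relative value iteration (RVI) approaches a set of solutions of the average-reward optimality equation, and this set can have any dimension. We ask which of these solutions the algorithm selects. We determine its limit set for balanced step sizes of order $n^{-\gamma}$, for every $\gamma\in(0,1)$, assuming nondegenerate noise and Markovian update schedules, which include synchronous and single-trajectory learning. Each optimal recurrent class has an index that measures its maximization bias. For $\gamma\le 2/3$, the algorithm discards every solution except those with a greedy policy leading to the classes of largest index. If one class has the largest index, the limit is deterministic and independent of the initial values, however small the noise. In general, the iterates converge to a single point for all $\gamma>1/2$, whereas for $\gamma\le1/2$ every solution not discarded is a limit point. For $\gamma>2/3$ no selection takes place.
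\end{abstract}

\section{Introduction}

This paper is about the long-run behavior of average-reward Q-learning when the equation it solves has many solutions. The setting is a finite Markov decision process (MDP), in which an agent seeks the largest reward per time step. RVI Q-learning \citep{ABB}, which includes Differential Q-learning \citep{WNS}, estimates the optimal reward rate and the state-action values from sampled transitions.

\citet{WYS} proved that in a weakly communicating MDP, the iterates converge to a compact connected subset of a set $\Q_\infty$ of solutions of the optimality equation. Using the theory of \citet{SF}, they also showed that $\Q_\infty$ has $n^*-1$ degrees of freedom, where $n^*$ counts the optimal recurrent classes. Their results lead to our question: \emph{what does the algorithm do with these degrees of freedom?} The associated ordinary differential equation gives no answer, because every point of $\Q_\infty$ is a stable equilibrium.

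The existing results concern convergence to some unspecified solution, or the distance to the solution set. \citet{YWS} obtained convergence to a sample path-dependent point for step sizes $1/(An)$ and $1/(An\ln n)$ with $A$ large. For step sizes $n^{-\gamma}$, \citet{BC} obtained convergence to a point when $\gamma>4/5$ for synchronous RVI Q-learning, and when $\gamma>2/3$ for nonexpansive iterations with bounded noise variance. \citet{Kar1,Kar2} bounded the Bellman residual of the synchronous algorithm in weakly communicating MDPs, the former for all $\gamma\in(0,1]$. To our knowledge, no earlier result identifies the limit when $n^*>1$, or shows in this case that a limit exists for $\gamma\le 2/3$.

Our main contribution is a description of the limit set for every $\gamma\in(0,1)$ (Theorem~\ref{main}). The mechanism is maximization bias \citep{TS}. With step size $\alpha_n$, the estimates fluctuate by about $\sqrt{\alpha_n}$. Maximizing over equally good actions therefore raises the values in the $j$th optimal class by about $b_j\alpha_n^{3/2}$ per iteration, for a constant $b_j\ge0$. RVI subtracts one number from all the values, so it cannot cancel different rates in different classes. If $\sum_n\alpha_n^{3/2}=\infty$, the classes with the largest $b_j$ rise until traveling to them is greedy from every state. Only their relative levels remain free. These levels converge if $\sum_n\alpha_n^2<\infty$, and otherwise they keep exploring their entire range.

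For discounted Q-learning with a constant step size $\alpha$, \citet{ZHCX} and \citet{ZX} showed that ties cause a bias of order $\sqrt\alpha$. There, contraction keeps the bias small, while here it accumulates. A noise-induced drift along a smooth manifold of equilibria is known from \citet{Kat} and, for stochastic gradient descent, from \citet{LWA}. That drift has order $\alpha_n^2$, and the theory does not apply to our problem, whose dynamics are nonsmooth and whose equilibrium set has a boundary. Our conclusion also resembles the selection of a solution of a Hamilton--Jacobi equation by vanishing viscosity \citep{AIPS}.

The proof has two main steps. We first compute the drift of each class in isolation, with an error of order $\alpha_n^2$. We then control the interaction of the classes by a comparison argument on each sample path.

Section~\ref{s2} gives the background, and Section~\ref{s3} presents the algorithm and the results. Section~\ref{s4} establishes the properties of the selected sets and of the constants $b_j$. Section~\ref{s5} contains the convergence proofs, and Section~\ref{s6} discusses limitations.

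\section{Background}\label{s2}

We write $\|\cdot\|$ for the max-norm, $\dist$ for the corresponding distance, $\1$ for the vector of ones, and $\spn(x)=\max x-\min x$. For a sequence, $\Delta x_n=x_{n+1}-x_n$. The letter $K$ denotes a finite constant that may change between appearances.

\subsection{Weakly Communicating MDPs and the Optimality Equation}

The sets of states $\cS$, actions $\cA$, and possible rewards are finite. Let $\I=\cS\times\cA$. A pair $(s,a)$ has expected reward $r(s,a)$ and transition probabilities $p^a_{ss'}$. Define
\[
(Pv)(s,a)=\sum_{s'}p^a_{ss'}v(s'),\qquad (Vq)(s)=\max_a q(s,a).
\]
Throughout, the MDP is \emph{weakly communicating}: it has one closed communicating class, and the remaining states are transient under every policy. The optimal reward rate $r_*$ is then the same for all initial states, and the optimality equation
\[
q=Tq,\qquad Tq:=r-r_*\1+PVq,
\]
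has a nonempty solution set $\Q$ \citep{Put}. Policies will be stationary and possibly randomized. A policy is \emph{greedy} for $q$ if it uses only actions that maximize $q(s,\cdot)$.

\subsection{Optimal Classes}

The rate $r_*$ is the maximum of $\mu^\top r$ over the probability vectors $\mu$ on $\I$ that satisfy $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p^a_{ss'}$ for all $s'$. Call a pair \emph{critical} if some maximizer gives it positive mass, and let $\C$ be the set of critical pairs. By strict complementarity in linear programming \citep{GT}, we can fix a maximizer $\mu$ with support $\C$, a vector $w\in\R^{\cS}$, and $\kappa>0$ such that
\begin{equation}\label{dual}
r(s,a)-r_*+(Pw)(s,a)-w(s)\ \begin{cases}=0,&(s,a)\in\C,\\ \le-\kappa,&(s,a)\notin\C.\end{cases}
\end{equation}
Under the policy proportional to $\mu(s,\cdot)$, the states that have a critical action split into recurrent classes $\cR^1,\dots,\cR^{n^*}$. We call them the \emph{optimal classes}. They are the classes of \citet{SF}, reviewed in \citet[Section 7.1]{WYS}.

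Let $\C^j$ be the set of critical pairs whose state lies in $\cR^j$. Transitions from these pairs stay in $\cR^j$. We say that class $j$ \emph{has a tie} if one of its states has at least two critical actions.

\section{Limit Sets of RVI Q-Learning}\label{s3}

\subsection{Algorithmic Framework}

Let $Q_0\in\R^\I$ be arbitrary. At iteration $n$, a set $Y_n\subset\I$ is chosen, and $\F_n$ denotes the history up to and including this choice. For each $i\in Y_n$, a next state and reward $(S^i_{n+1},R^i_{n+1})$ are drawn from the MDP, independently across $i$ given $\F_n$. The algorithm sets
\begin{equation}\label{alg}
Q_{n+1}(i)=Q_n(i)+\alpha_n\omega_n(i)\big(R^i_{n+1}-f(Q_n)+(VQ_n)(S^i_{n+1})-Q_n(i)\big).
\end{equation}
The weights $\omega_n(i)$ are $\F_n$-measurable and vanish for $i\notin Y_n$.

\begin{assumption}[conditions on $f$]\label{af}
The function $f$ is Lipschitz, and for some $u>0$ we have $f(q+c\1)=f(q)+cu$ for all $q$ and $c$.
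\end{assumption}

\begin{assumption}[conditions on asynchrony and step sizes]\label{as}\hfill
\begin{itemize}
\item[\rm(i)] With respect to $\{\F_n\}$, $\{Y_n\}$ is an irreducible time-homogeneous Markov chain on a family of sets that covers $\I$. Let $\lambda_i>0$ be the stationary probability that $i\in Y_n$. Put $I_n(i)=1/\lambda_i$ if $i\in Y_n$, and $I_n(i)=0$ otherwise.
\item[\rm(ii)] We have $\alpha_n=\alpha_0(n+1)^{-\gamma}$ with $\alpha_0>0$ and $0<\gamma<1$, and $\|\omega_n-I_n\|=o(\sqrt{\alpha_n})$ a.s.
\end{itemize}
\end{assumption}

\begin{assumption}[nondegenerate noise]\label{an}
For each $i\in\C$, a transition $(S',R)$ from $i$ satisfies
\[
\sigma_i^2:=\lambda_i^{-1}\operatorname{Var}\big(R+w(S')\big)>0.
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as}(i) covers synchronous updates and cyclic sweeps. It also covers one trajectory in a communicating MDP under a fixed behavior policy that uses every action.

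Part (ii) makes all components learn at the same average speed. \citet{WYS} achieve this through local clocks and a step-size condition that excludes $\gamma<1$. Let $\nu_n(i)$ count the updates of $i$ up to iteration $n$. By the law of the iterated logarithm, part (ii) holds for the model-free choice $\omega_n(i)=(n+1)/\nu_n(i)$, $i\in Y_n$. At $\gamma=1$ this choice would give the usual step size $\alpha_0/\nu_n(i)$; see \citet{CN} for this view of local clocks. If all the $\lambda_i$ are equal, part (ii) also covers step sizes proportional to $\nu_n(i)^{-\gamma}$.

Assumption~\ref{an} holds, for instance, if each critical reward is still random given the next state.
\end{remark}

\subsection{Main Results}

As in \citet{WYS}, let $\Q_\infty=\{q\in\Q:f(q)=r_*\}$. For a nonempty $J\subset\{1,\dots,n^*\}$, let $\cR^J=\bigcup_{j\in J}\cR^j$ and
\[
\Q^J=\{q\in\Q:\text{some greedy policy for $q$ reaches $\cR^J$ a.s.\ from every state}\}.
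\]
Put $\Q^J_\infty=\Q^J\cap\Q_\infty$.

\begin{theorem}\label{geom}
Under Assumption~\ref{af}, $\Q^J_\infty$ is homeomorphic to a compact convex polytope of dimension $|J|-1$. It equals $\Q_\infty$ when $J$ contains every class. When $J=\{j\}$, it consists of one point $q^{(j)}$, and up to an additive constant,
\begin{equation}\label{ssp}
(Vq^{(j)})(s)=\max_\pi\E_\pi\Big[\sum_{k<\vartheta}(R_{k+1}-r_*)+w(S_\vartheta)\,\Big|\,S_0=s\Big].
\end{equation}
Here $\vartheta$ is the hitting time of $\cR^j$, and $\pi$ ranges over the policies for which it is a.s.\ finite.
\end{theorem}

We next define the index of a class. For $x\in\R^{\C^j}$ and $(s,a)\in\C^j$, let
\[
H_j(x)(s,a)=\sum_{s'\in\cR^j}p^a_{ss'}\max_{a':(s',a')\in\C^j}x(s',a')-x(s,a).
\]
With independent standard Brownian motions $B(i)$, consider the diffusion
\begin{equation}\label{sde}
dX_t(i)=H_j(X_t)(i)\,dt+\sigma_i\,dB_t(i),\qquad i\in\C^j.
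\end{equation}

\begin{prop}[the index]\label{index}
Under Assumption~\ref{an}, the limit $b_j=\lim_{t\to\infty}\E[X_t(i)]/t$ exists and depends on neither $i$ nor the starting point. It is positive if class $j$ has a tie, and zero otherwise. If $\cR^j$ is a single state, then $b_j=\E[\max_{i\in\C^j}\sigma_iG_i]/\sqrt2$, where the $G_i$ are independent standard normal variables.
\end{prop}

Let $b_*=\max_jb_j$ and $J_*=\{j:b_j=b_*\}$.

\begin{theorem}[limit set theorem]\label{main}
Under Assumptions~\ref{af}--\ref{an}, almost surely, the iterates \eqref{alg} are bounded, $f(Q_n)\to r_*$, and the following hold.
\begin{itemize}
\item[\rm(i)] If $2/3<\gamma<1$, then $Q_n$ converges to a point of $\Q_\infty$.
\item[\rm(ii)] If $1/2<\gamma\le2/3$, then $Q_n$ converges to a point of $\Q^{J_*}_\infty$.
\item[\rm(iii)] If $0<\gamma\le1/2$, then the set of limit points of $\{Q_n\}$ is exactly $\Q^{J_*}_\infty$.
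\end{itemize}
\end{theorem}

The substance of the theorem is in parts (ii) and (iii). Given our stability estimate, part (i) follows from an argument of \citet{BC}. The next proposition shows that no smaller closed set can replace $\Q_\infty$ in part (i), so the threshold $2/3$ is sharp.

\begin{prop}[no selection above $2/3$]\label{nosel}
In case (i), start the algorithm at iteration $k$ from any $q\in\Q_\infty$. As $k\to\infty$, its limit tends to $q$ in probability.
\end{prop}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, the following hold almost surely.
\begin{itemize}
\item[\rm(a)] If $\gamma\le2/3$ and $J_*=\{j\}$, then $Q_n\to q^{(j)}$, whatever the value of $Q_0$.
\item[\rm(b)] If $\gamma\le1/2$ and no class has a tie, then every point of $\Q_\infty$ is a limit point.
\item[\rm(c)] If $\gamma\le2/3$ and $j\notin J_*$, then for infinitely many $n$, some state of $\cR^j$ has no critical action that is greedy for $Q_n$.
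\end{itemize}
\end{corollary}

Parts (a) and (b) are immediate, and part (c) is proved in Section~\ref{finish}. Since $H_j$ is positively homogeneous, multiplying all the $\sigma_i$ of a class by a constant multiplies its index by that constant. Reducing the noise uniformly therefore leaves $J_*$ unchanged. Also, when some class has a tie, $|J_*|>1$ requires an exact coincidence of noise levels.

\begin{example}
Consider two states. State $j$ has two actions that stay at $j$ and pay $\pm\rho_j$ with equal probabilities, where $\rho_j>0$. A third action moves to the other state and pays $-\kappa$. Then $r_*=0$, and $\Q_\infty$ is parametrized by
\[
D=(Vq)(1)-(Vq)(2)\in[-\kappa,\kappa].
\]
If each staying action at $j$ is sampled with frequency $\lambda^{(j)}$, then $b_j=\rho_j/\sqrt{2\pi\lambda^{(j)}}$.

Suppose that $b_1>b_2$ and $\gamma\le2/3$. The learned difference $D$ then tends to $\kappa$, although staying earns zero expected reward in both states. Infinitely often, the greedy action at state 2 is to pay $\kappa$ and leave. This happens for arbitrarily large $\kappa$ and arbitrarily small noise.

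If $\rho_1=\rho_2$, the MDP is symmetric, and the state whose staying actions are sampled less often gets the higher value. If the frequencies are equal too, $D$ converges for $\gamma>1/2$ and has limit set $[-\kappa,\kappa]$ for $\gamma\le1/2$.
\end{example}

\section{Properties of the Selected Sets and Indices (Proofs of Theorem~\ref{geom} and Proposition~\ref{index})}\label{s4}

We first normalize the problem. Replace the reward $R$ of a transition from $(s,a)$ to $S'$ by $R-r_*+w(S')-w(s)$. Replace $Q_n(s,a)$ by $Q_n(s,a)-w(s)$, and $f(q)$ by $f(q+w)-r_*$. These changes preserve \eqref{alg}, the greedy actions, and the assumptions. By \eqref{dual}, we may assume from now on that
\[
r_*=0,\qquad w=0,\qquad r=0\text{ on }\C,\qquad r\le-\kappa\text{ off }\C.
\]
In a weakly communicating MDP, only constant vectors solve $q=PVq$ \citep[Lemma 5.1]{WYS}. Homogeneity and compactness give $\spn(q)\le K\|PVq-q\|$, and hence
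\begin{equation}\label{span}
\spn(q)\le K(1+\|Tq-q\|).
\end{equation}
With Assumption~\ref{af}, this shows that $\Q_\infty$ is compact.

\subsection{Supersolutions}

The \emph{slack} of $v\in\R^\cS$ at $(s,a)$ is $v(s)-r(s,a)-(Pv)(s,a)$. Let $\U$ be the convex polyhedron of vectors whose slacks are all nonnegative. It contains $0$ and is invariant under adding constants.

The slacks integrate to zero against $\mu$, so for $v\in\U$ they vanish on $\C$. Thus $v$ is harmonic for an irreducible chain on $\cR^j$, and so it takes a constant value $v^j$ there.

The solutions $q\in\Q$ are exactly the vectors $r+Pv$ for which $v\in\U$ has an action of zero slack at every state. In that case $Vq=v$, and the greedy actions are those of zero slack. In particular, $q=v^j$ on $\C^j$.

\begin{lemma}\label{least}
Let $q\in\Q$.
\begin{itemize}
\item[\rm(a)] If $q\in\Q^J$, $v\in\U$, and $v\ge Vq$ on $\cR^J$, then $v\ge Vq$ everywhere.
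\item[\rm(b)] If $q\notin\Q^J$, there is $v\in\U$ with $v\le Vq$, $v\ne Vq$, and $v=Vq$ on $\cR^J$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Under a greedy policy, $(v-Vq)(S_n)$ is a supermartingale. Choose one that reaches $\cR^J$, and stop there.

(b) Let $E$ be the set of states from which greedy actions cannot lead to $\cR^J$. It is nonempty, since otherwise randomizing over the greedy actions would reach $\cR^J$ a.s. Greedy actions never leave $E$. Lowering $Vq$ by a small constant on $E$ therefore does not decrease any zero slack, and it keeps the other slacks positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{geom}]
Let $D_J=\{(v^j)_{j\in J}:v\in\U\}$. This convex polyhedron is invariant under adding constants. It has nonempty interior, because $\U$ contains every sufficiently small vector that is constant on each optimal class. Consider the continuous map
\begin{equation}\label{coord}
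\Q^J_\infty\ni q\ \longmapsto\ \big((Vq)^j\big)_{j\in J}\ \text{ modulo }\R\1.
\end{equation}
It is injective by Lemma~\ref{least}(a) and Assumption~\ref{af}.

To see that its image is $D_J/\R\1$, prescribe values in $D_J$. The vectors in $\U$ with these values form a closed set. It is bounded below, by comparison with the total reward of a policy that reaches $\cR^J$. Take an element $v$ with the smallest sum of components. It has an action of zero slack at every state, since otherwise that component could be lowered. Thus $r+Pv\in\Q$, and Lemma~\ref{least}(b) gives $r+Pv\in\Q^J$. A constant shift puts it in $\Q^J_\infty$.

The set $\Q^J_\infty$ is closed, being a finite union of closed sets indexed by the supports of policies. Hence it is compact, and \eqref{coord} is a homeomorphism.

Every stationary distribution of a greedy policy has reward rate $r_*$, so it is supported on $\C$. This proves the assertion for $J=\{1,\dots,n^*\}$. Finally, summing the slacks up to time $\vartheta$ gives \eqref{ssp}, with the maximum attained by a greedy policy.
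\end{proof}

\subsection{The Noiseless Iterations}

Let $h(q)=Tq-q-f(q)\1$. For the map $T$, the error bound and block contraction below are due to \citet{Kar1}. We give a short proof of the version we need.

\begin{lemma}\label{halve}
Let $(F,E)$ be $(h,\Q_\infty)$, $(H_j,\R\1)$, or $(x\mapsto-x,\{0\})$. There is $A_0$ such that the iteration $x_{k+1}=x_k+a_kF(x_k)$, with $0<a_k\le\min\{1/2,1/u\}$, satisfies
\[
\dist(x_n,E)\le\tfrac12\dist(x_0,E)\qquad\text{whenever }\textstyle\sum_{k<n}a_k\ge A_0.
\]
\end{lemma}
\begin{proof}
The third case is clear. For the second, stationarity of $\mu$ gives
\begin{equation}\label{muH}
\sum_{i\in\C^j}\mu(i)H_j(x)(i)=\sum_{(s,a)\in\C^j}\mu(s,a)\Big(\max_{a':(s,a')\in\C^j}x(s,a')-x(s,a)\Big).
\end{equation}
So a zero of $H_j$ does not depend on the action. It is then harmonic, and hence constant. Homogeneity yields $\spn(x)\le K\|H_j(x)\|$.

We also have $\dist(q,\Q)\le K\|Tq-q\|$. Indeed, $T$ is affine on each of finitely many closed polyhedra covering $\R^\I$. On those that meet $\Q$, the claim is the error bound of \citet{Hof} for linear systems. On the others, $\|Tq-q\|$ has a positive minimum, and \eqref{span} applies.

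For a nonexpansive map $G$ with a fixed point, the iterates $x_{k+1}=x_k+a_k(Gx_k-x_k)$ satisfy
\[
\|Gx_n-x_n\|\le2\dist(x_0,\operatorname{Fix}G)\min\Big\{1,\Big(\pi\sum_{k<n}a_k(1-a_k)\Big)^{-1/2}\Big\}
\]
\citep{CSV}. Taking $Gx=x+H_j(x)$ settles the second case.

In the first case, the iterates differ by constant vectors from those with $G=T$. They therefore obey the same residual bound, which controls $\dist(x_n,\Q)$. Moreover,
\[
|f(x_{k+1})|\le(1-ua_k)|f(x_k)|+Ka_k\|Tx_k-x_k\|.
\]
So both $\dist(x_n,\Q)$ and $|f(x_n)|$ are arbitrarily small multiples of $\dist(x_0,\Q_\infty)$ once $A_0$ is large. Finally, $\dist(x,\Q_\infty)\le K(\dist(x,\Q)+|f(x)|)$.
\end{proof}

\subsection{A Poisson Equation for the Index}

Fix a class $j$ and omit it from the notation $H_j$. Put $\langle x\rangle=1+\spn(x)$. Let $d(x)$ be the minimum of $1$ and the numbers $|x(i)-x(i')|$, $i\ne i'$. The generator of \eqref{sde} is $\mathcal L=\frac12\sum_i\sigma_i^2\partial_{ii}+H\cdot\nabla$.

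\begin{lemma}\label{corr}
The limit $b_j$ exists. There is a $C^2$ function $\phi=\phi_j$ with $\phi(0)=0$ and $\mathcal L\phi=b_j$, whose gradient is a probability vector at every point. For $\|y\|\le\epsilon\le1$, $\epsilon>0$, it satisfies
\begin{equation}\label{reg}
\|\nabla^2\phi(x)\|\le K\langle x\rangle^2,\qquad
\|\nabla^2\phi(x+y)-\nabla^2\phi(x)\|\le K\langle x\rangle^3\epsilon\,(d(x)+\epsilon)^{-1/4}.
\end{equation}
\end{lemma}

In particular, $\phi(x+c\1)=\phi(x)+c$ and $\min x\le\phi(x)\le\max x$.

\begin{proof}
By Euler approximation, Lemma~\ref{halve} applies to the flow of $H$. Gronwall's inequality on intervals of length $A_0$ then gives $\sup_t\E\spn(X_t)<\infty$. Since $\|H(x)\|\le\spn(x)$, $\E\|X_t\|$ grows at most linearly. Euler approximation also shows that $X_t$ is monotone in $X_0$ and commutes with adding constants.

We use the vanishing discount method. For $\beta>0$, let
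\[
\phi^\beta(x)=\beta\int_0^\infty e^{-\beta t}\,\E_x[\max X_t]\,dt.
\]
This function is monotone and commutes with adding constants, so it is $1$-Lipschitz. It solves the resolvent equation of the nondegenerate diffusion:
\[
\mathcal L\phi^\beta(x)=\beta\big(\phi^\beta(x)-\max x\big)=\beta\phi^\beta(0)+O(\beta\spn(x)).
\]
Along a sequence $\beta\to0$, the functions $\phi^\beta-\phi^\beta(0)$ converge locally uniformly to some $\phi$. Integrating against test functions shows that $\beta\phi^\beta(0)$ converges to a number $b$, and that in the sense of distributions
\[
\tfrac12\textstyle\sum_i\sigma_i^2\partial_{ii}\phi=b-H\cdot\nabla\phi.
\]

Apply the interior estimates for Poisson's equation \citep[Chapters 4 and 8]{GiT} to $\phi-\phi(x)$, on nested balls of fixed radii around $x$. The right-hand side is $O(\langle x\rangle)$, so $\nabla\phi$ has $C^{3/4}$ norm $O(\langle x\rangle)$. The right-hand side then has $C^{3/4}$ norm $O(\langle x\rangle^2)$. By Schauder's estimate, so does $\nabla^2\phi$ on the unit ball around $x$. This proves the first bound in \eqref{reg}, and the second when $\epsilon\ge d(x)/4$.

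If $d(x)>0$, then $H$ is linear on the ball of radius $\varrho=d(x)/(4\langle x\rangle)$ around $x$, so $\phi$ is smooth there. Differentiating the equation twice shows that each second derivative $\psi$ of $\phi$ satisfies $|\mathcal L\psi|\le K\langle x\rangle^2$ on this ball. There we also have $\varrho\|H\|\le K$, and the oscillation of $\psi$ is at most $K\langle x\rangle^2\varrho^{3/4}$. The interior gradient estimate, rescaled to this ball, gives
\[
\|\nabla\psi(x)\|\le K\langle x\rangle^2\varrho^{-1/4}\le K\langle x\rangle^3d(x)^{-1/4}.
\]
When $\epsilon<d(x)/4$, we have $d\ge d(x)/2$ on the segment from $x$ to $x+y$. Integrating along it completes \eqref{reg}.

Finally, It\^o's formula gives $\E\phi(X_t)=\phi(X_0)+bt$. Since $|\phi(X_t)-X_t(i)|\le\spn(X_t)$, we get $b_j=b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{index}]
Existence was just shown. The long-run average of the expectation of \eqref{muH} along $X_t$ is $b_j\mu(\C^j)$. Without a tie, \eqref{muH} vanishes identically.

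If $i\ne i'$ are critical pairs at one state, \eqref{muH} is at least a positive multiple of $|D_t|$, where $D_t=X_t(i)-X_t(i')$. For a small fixed $\epsilon>0$ and all $t$,
\[
\E|D_t|+\E|D_{t+\epsilon}|\ge\E|D_{t+\epsilon}-D_t|\ge\sigma_i\sqrt{2\epsilon/\pi}-K\epsilon>0.
\]
Hence $b_j>0$.

For a single state, $H(x)=(\max x)\1-x$. Then $X_t=O_t+\big(\int_0^t\max O_{t'}\,dt'\big)\1$, where $dO_t(i)=-O_t(i)dt+\sigma_idB_t(i)$ and $O_0=X_0$. In the stationary law of $O$, the coordinates are independent centered normals with variances $\sigma_i^2/2$. This gives the formula.
\end{proof}

\section{Convergence Proofs (Theorem~\ref{main})}\label{s5}

We separate the noise from the iterates and introduce an isolated copy of each class (Section~\ref{prelim}). We then prove stability (Section~\ref{stab}), compute the drift of each copy (Section~\ref{drift}), and compare the algorithm with the copies (Sections~\ref{compare} and~\ref{finish}).

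\subsection{Preliminaries}\label{prelim}

Write \eqref{alg} as $Q_{n+1}=Q_n+\alpha_n(h(Q_n)+M_{n+1})$. With componentwise products,
\begin{equation}\label{noise}
M_{n+1}=M^\circ_{n+1}+(I_n-\1)h(Q_n)+(\omega_n-I_n)h(Q_n),
\end{equation}
where the following term has conditional mean zero:
\[
M^\circ_{n+1}(i)=\omega_n(i)\big(R^i_{n+1}+(VQ_n)(S^i_{n+1})-(TQ_n)(i)\big).
\]
Starting from zero, define $W_n\in\R^\I$ and $X^j_n\in\R^{\C^j}$ by
\[
W_{n+1}=W_n+\alpha_n(-W_n+M_{n+1}),\qquad X^j_{n+1}=X^j_n+\alpha_n(H_j(X^j_n)+M_{n+1}).
\]
Vectors are restricted to $\C^j$ where needed. Following the noise-averaging device of \citet{BC}, put
\[
c_n=\sum_{k<n}\alpha_kf(Q_k),\qquad Z_n=Q_n-W_n+c_n\1,\qquad Z^j_n=X^j_n-W_n,\qquad z^j_n=\max Z^j_n.
\]
With $T_jx=x+H_j(x)$, these sequences satisfy
\begin{equation}\label{Z}
Z_{n+1}=(1-\alpha_n)Z_n+\alpha_nT(Z_n+W_n),\qquad Z^j_{n+1}=(1-\alpha_n)Z^j_n+\alpha_nT_j(Z^j_n+W_n).
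\end{equation}
Once $\alpha_n\le1$, both updates are monotone and commute with adding constants.

We use two clocks,
\[
\tau_n=\sum_{k<n}\alpha_k^{3/2},\qquad t_n=\sum_{k<n}\alpha_k^2.
\]
Call a random sequence $\{e_n\}$ \emph{moderate} if, almost surely, for some finite $K$ depending on the sample path,
\[
\Big|\sum_{n=k}^{l-1}e_n\Big|\le K(t_l-t_k)+o(1)\quad\text{as }k\to\infty,\text{ uniformly over $l\ge k$ with }t_l-t_k\le1.
\]
Call it \emph{negligible} if this holds with $K=0$. Summable sequences, sequences that are $o(\alpha_n^2)$, and increments of sequences tending to zero are negligible. A sequence whose absolute values are eventually bounded by a moderate sequence is moderate.

\begin{lemma}\label{avg}
Let $a_n$ be $\F_n$-measurable, with $a_n=O(\alpha_n^{5/4})$ a.s.
\begin{itemize}
\item[\rm(a)] If $e_n$ is $\F_{n+1}$-measurable, $|e_n|\le|a_n|$, and $\E[e_n\mid\F_n]=0$, then $e_n$ is negligible.
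\item[\rm(b)] The sequence $a_n(I_n(i)-1)$ is a negligible sequence plus $O(|\Delta a_n|)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Deleting the terms with $|a_n|>\alpha_n^{9/8}$ changes finitely many terms. On a window with $t_l-t_k\le1$, the squared bounds on the remaining terms sum to at most $\alpha_k^{1/4}$. Apply the maximal Azuma inequality and the Borel--Cantelli lemma.

(b) We use the Poisson equation of the chain, as in \citet{BMP}. It gives $I_n(i)-1=g(Y_n)-g(Y_{n+1})+m_{n+1}$, with $g$ bounded and $m_{n+1}$ a bounded martingale difference. Hence
\begin{equation}\label{pois}
a_n(I_n(i)-1)=a_nm_{n+1}-\Delta\big(a_ng(Y_n)\big)+(\Delta a_n)g(Y_{n+1}).
\end{equation}
The first two terms are negligible.
\end{proof}

\subsection{Stability and the Size of the Fluctuations}\label{stab}

Define
\[
\Lambda_n=1+\alpha_n^{-1/2}\Big(\dist(Q_n,\Q_\infty)+\|W_n\|+\sum_j\spn(X^j_n)\Big).
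\]

\begin{lemma}\label{fluct}
Almost surely, $\Lambda_n=O(n^\epsilon)$ for every $\epsilon>0$. Moreover, $\alpha_n^2\Lambda_n^6$ is moderate.
\end{lemma}
\begin{proof}
From a large deterministic iteration on, divide time into blocks $[n_m,n_{m+1})$ whose step sizes sum to between $A_0$ and $A_0+1$. Let $a_m=\alpha_{n_m}$. Since $\gamma<1$, we have $a_{m+1}/a_m\to1$, and the sum of $\alpha_n^2$ over block $m$ is comparable to $a_m$.

Stop a block at the first $n$ with $\|\omega_n-I_n\|>\sqrt{\alpha_n}$. Almost surely, only finitely many blocks are stopped. Until the stop, Gronwall's inequality gives $1+\|Q_n\|\le K\Gamma_m$, where $\Gamma_m=1+\|Q_{n_m}\|$.

Apply \eqref{pois} to the middle term of \eqref{noise}. This writes the partial sums of $\alpha_nM_{n+1}$ in the block as a martingale with increments at most $K\Gamma_m\alpha_n$, plus a term at most $K\Gamma_m\sqrt{a_m}$. By Azuma's inequality, the largest stopped partial sum has norm at most $\Gamma_m\sqrt{a_m}\,\beta_m$, where $\beta_m\ge1$ is $\F_{n_{m+1}}$-measurable and
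\begin{equation}\label{mom}
\E[\beta_m^p\mid\F_{n_m}]\le K_p\qquad\text{for every }p\ge1,
\end{equation}
with deterministic $K_p$. In particular, $\beta_m=O(n_m^\epsilon)$ a.s.\ for every $\epsilon>0$.

On an unstopped block, Gronwall's inequality keeps each of $Q_n$, $W_n$, and $X^j_n$ within $K\Gamma_m\sqrt{a_m}\beta_m$ of the noiseless iteration with the same value at $n_m$. By Lemma~\ref{halve}, $d_m=\dist(Q_{n_m},\Q_\infty)$ satisfies
\[
d_{m+1}\le\tfrac12d_m+K\sqrt{a_m}\beta_m(1+d_m).
\]
Thus $d_m\to0$ and $\Gamma_m$ is bounded. Applying Lemma~\ref{halve} to all three recursions now gives, for large $m$,
\begin{equation}\label{rec}
\Lambda_{n_{m+1}}\le\tfrac23\Lambda_{n_m}+K\beta_m,\qquad\max_{n_m\le n<n_{m+1}}\Lambda_n\le K(\Lambda_{n_m}+\beta_m).
\end{equation}
The first assertion follows.

By convexity, \eqref{rec} implies $\Lambda_{n_{m+1}}^6\le\frac23\Lambda_{n_m}^6+K\beta_m^6$. Multiply by $a_m$ and sum over the blocks that meet $[k,l)$. Since $a_m$ decreases and $a_m\Lambda^6_{n_m}\to0$, we get
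\[
\sum_{n=k}^{l-1}\alpha_n^2\Lambda_n^6\le K(t_l-t_k)+K\Big|\sum_ma_m\big(\beta_m^6-\E[\beta_m^6\mid\F_{n_m}]\big)\Big|+o(1).
\]
If $t_l-t_k\le1$, then $\sum_ma_m^2\le K\alpha_k$. By \eqref{mom} and Burkholder's inequality, the maximum over $l$ of the martingale term has $L^p$ norm $O(\sqrt{\alpha_k})$ for every $p$. It tends to zero a.s.\ by the Borel--Cantelli lemma.
\end{proof}

Consequently, $Q_n$ is bounded and approaches $\Q_\infty$, and $f(Q_n)$, $W_n$, and $\spn(Z^j_n)$ tend to zero.

\subsection{The Drift of an Isolated Class}\label{drift}

For $i\in\C$, let $\xi_{n+1}(i)=I_n(i)R^i_{n+1}$. This vector takes finitely many values. Given $\F_n$, it has mean zero and diagonal covariance with entries $\sigma_i^2I_n(i)$. Define
\[
\zeta^j_n=X^j_n/\sqrt{\alpha_n},\qquad N^j_n=\sum_{k<n}\alpha_k\nabla\phi_j(\zeta^j_k)\cdot\xi_{k+1}.
\]
Then $N^j$ is a martingale, and $|\Delta N^j_n|\le K\alpha_n$ with deterministic $K$.

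\begin{prop}\label{speed}
The sequence $\Delta z^j_n-b_j\alpha_n^{3/2}-\Delta N^j_n$ is moderate.
\end{prop}

We omit $j$ in the proof. The estimates below hold a.s.\ for all large $n$, for every possible value of the next samples.

We have $h(Q_n)=O(\sqrt{\alpha_n}\Lambda_n)$, and $VQ_n$ is within $\sqrt{\alpha_n}\Lambda_n$ of a constant on $\cR^j$. Hence, on $\C^j$, both $M^\circ_{n+1}$ and $M_{n+1}$ equal $\xi_{n+1}+O(\sqrt{\alpha_n}\Lambda_n)$. Using $1/n=O(\alpha_n)$, we obtain
\begin{equation}\label{step}
y_n:=\frac{\Delta X_n}{\sqrt{\alpha_n}}=\sqrt{\alpha_n}\,\xi_{n+1}+O(\alpha_n\Lambda_n),\qquad
\spn(\Delta\zeta_n-y_n)=O(\alpha_n\Lambda_n).
\end{equation}

The bound \eqref{reg} deteriorates where two coordinates meet. The next lemma controls the time spent near such points, by a discrete version of Tanaka's argument for local times.

\begin{lemma}\label{tanaka}
Let $\chi_n=(d(\zeta_n)+\sqrt{\alpha_n})^{-1/4}$. Then $\alpha_n^2\Lambda_n^3\chi_n$ is moderate.
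\end{lemma}
\begin{proof}
For $i\ne i'$ in $\C^j$, put
\[
D_n=\zeta_n(i)-\zeta_n(i'),\qquad\eta_n=\xi_{n+1}(i)-\xi_{n+1}(i'),\qquad a_n=\alpha_n^2(|D_n|+\sqrt{\alpha_n})^{-1/2}\le\alpha_n^{7/4}.
\]
Since $\Lambda_n^3\chi_n\le\Lambda_n^6+\chi_n^2$, it suffices to show that each such $a_n$ is moderate.

The function $\psi(x)=|x|^{3/2}$ satisfies $\psi(x+y)-\psi(x)-\psi'(x)y\ge\frac38y^2(|x|+|y|)^{-1/2}$. By \eqref{step}, $\Delta D_n=\sqrt{\alpha_n}\eta_n+O(\alpha_n\Lambda_n)$. Therefore
\[
0\le K^{-1}a_n\eta_n^2\le\alpha_n\Delta\psi(D_n)-\alpha_n^{3/2}\psi'(D_n)\eta_n+K\alpha_n^2\Lambda_n^2.
\]
The first term on the right differs from $\Delta(\alpha_n\psi(D_n))$ by a summable sequence, so it is negligible. The second is negligible by Lemma~\ref{avg}(a), and the third is moderate. Thus $a_n\eta_n^2$ is moderate.

Since $\E[\eta_n^2\mid\F_n]=\sigma_i^2I_n(i)+\sigma_{i'}^2I_n(i')$, Lemma~\ref{avg} gives
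\[
(\sigma_i^2+\sigma_{i'}^2)a_n=a_n\eta_n^2+O(|\Delta a_n|)+\text{a negligible sequence}.
\]
In one step, $|D_n|+\sqrt{\alpha_n}$ changes by at most $\sqrt{\alpha_{n+1}}(|\eta_n|+o(1))$. Hence $|\Delta a_n|\le(|\eta_n|+o(1))a_n$. Also $|\eta_n|\le K\eta_n^2$, because $\eta_n$ takes finitely many values. Moving the term $o(1)a_n$ to the left shows that $a_n$ is moderate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{speed}]
Write $\simeq$ for equality up to a moderate sequence. Let $\Phi_n=\sqrt{\alpha_n}\phi(\zeta_n)$. Since $\Phi_n-z_n\to0$, we have $\Delta z_n\simeq\Delta\Phi_n$.

As $\phi$ is $1$-Lipschitz and commutes with adding constants,
\[
|a\phi(x/a)-a'\phi(x/a')|\le2\spn(x)|a-a'|/a\qquad(a,a'>0).
\]
Changing the scale from $\sqrt{\alpha_n}$ to $\sqrt{\alpha_{n+1}}$ thus contributes $O(\sqrt{\alpha_n}\Lambda_n/n)$, which is summable. So $\Delta\Phi_n\simeq\sqrt{\alpha_n}(\phi(\zeta_n+y_n)-\phi(\zeta_n))$. Taylor's formula gives
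\begin{equation}\label{taylor}
\Delta\Phi_n\simeq\alpha_n^{3/2}\nabla\phi\cdot H(\zeta_n)+\alpha_n\nabla\phi\cdot M_{n+1}+\tfrac12\alpha_n^{3/2}\xi_{n+1}^\top\nabla^2\phi\,\xi_{n+1},
\end{equation}
with derivatives evaluated at $\zeta_n$. Indeed, by \eqref{reg} and \eqref{step} the error is $O(\alpha_n^2\Lambda_n^3\chi_n)$, and Lemma~\ref{tanaka} applies.

Split the second term of \eqref{taylor} according to \eqref{noise}.
\begin{itemize}
\item By Lemma~\ref{avg}(a), $\alpha_n\nabla\phi\cdot M^\circ_{n+1}\simeq\Delta N_n$.
\item The coefficient of $I_n(i)-1$ is $\alpha_n\partial_i\phi(\zeta_n)h(Q_n)(i)=O(\alpha_n^{3/2}\Lambda_n)$. Its increments are $O(\alpha_n^2\Lambda_n^3)$, by \eqref{reg}, \eqref{step}, and $\Delta Q_n=O(\alpha_n)$. This contribution is moderate by Lemma~\ref{avg}(b).
\item The contribution of $(\omega_n-I_n)h(Q_n)$ is $O(\alpha_n^2\Lambda_n)$, which is moderate.
\end{itemize}

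By Lemma~\ref{avg}(a), the third term of \eqref{taylor} can be replaced by its conditional mean $\frac12\alpha_n^{3/2}\sum_i\sigma_i^2I_n(i)\partial_{ii}\phi(\zeta_n)$. The increments of $\alpha_n^{3/2}\partial_{ii}\phi(\zeta_n)$ are $O(\alpha_n^2\Lambda_n^3\chi_n)$, so Lemma~\ref{avg}(b) lets us replace $I_n(i)$ by $1$. Altogether,
\[
\Delta z_n\simeq\Delta N_n+\alpha_n^{3/2}\mathcal L\phi(\zeta_n)=\Delta N_n+b_j\alpha_n^{3/2}.\qedhere
\]
\end{proof}

We record two consequences. If $\tau_l-\tau_k\le L$, then $t_l-t_k\le L\sqrt{\alpha_k}$. Applying Azuma's inequality to $N^j$, we see that almost surely, for every $L$,
\begin{equation}\label{lln}
z^j_l-z^j_k=b_j(\tau_l-\tau_k)+o(1)\quad\text{as }k\to\infty,\text{ uniformly over }0\le\tau_l-\tau_k\le L.
\end{equation}
Cutting a longer interval into such pieces gives, uniformly over all $l\ge k$,
\begin{equation}\label{lln2}
z^j_l-z^j_k=(b_j+o(1))(\tau_l-\tau_k)+o(1).
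\end{equation}

\subsection{Comparison with the Isolated Classes}\label{compare}

On $\C^j$ we have $Tq\ge T_jq$. By \eqref{Z}, $\ell^j_n=\min_{\C^j}(Z_n-Z^j_n)$ is therefore eventually nondecreasing. Both $Z_n$ and $Z^j_n$ have vanishing span on $\C^j$, so
\begin{equation}\label{lower}
Z_n(i)=z^j_n+\ell^j_n+o(1),\qquad i\in\C^j.
\end{equation}
Thus each class rises at least as fast as its isolated copy.

The next lemma is deterministic and gives an upper bound. It says that $Z_n$ stays nearly below any slowly moving supersolution that keeps up with all the copies.

\begin{lemma}\label{upper}
Let $0<\theta\le\kappa/6$. Suppose that $\alpha_n\le1$, $\|W_n\|\le\theta$, and $\spn(Z^j_n)\le\theta$ for all $j$ and $k\le n\le l$. Let $v_k,\dots,v_l\in\U$ satisfy:
\begin{itemize}
\item[\rm(a)] $\spn(v_k)+\sum_{n=k}^{l-1}\spn(\Delta v_n)\le B$;
\item[\rm(b)] $\Delta v_n\ge-\theta\alpha_n\1$ for $k\le n<l$;
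\item[\rm(c)] $z^j_{n'}-z^j_n\le v^j_{n'}-v^j_n+\theta$ for all $j$ and $k\le n\le n'\le l$.
\end{itemize}
Then $\max(VZ_l-v_l)\le\max(VZ_k-v_k)+(4+6B/\kappa)\theta$.
\end{lemma}
\begin{proof}
We first create positive slack. Let $\eta=6\theta/\kappa$ and
\[
\hat v_n=(1-\eta)v_n+\eta\Big(\max v_k+\sum_{p=k}^{n-1}\max\Delta v_p\Big)\1.
\]
Then $v_n\le\hat v_n\le v_n+\eta B\1$ and $\Delta\hat v_n\ge\Delta v_n$. Off $\C$, the slacks of $\hat v_n$ are at least $\eta\kappa=6\theta$.

Next, let $g^j_n=\max_{k\le p\le n}\{z^j_n-z^j_p-v^j_n+v^j_p\}$. By (c), $0\le g^j_n\le\theta$, and by definition $\Delta g^j_n\ge\Delta z^j_n-\Delta v^j_n$. Define
\[
U_n(s,a)=\begin{cases}\hat v^j_n+g^j_n+Z^j_n(s,a)-z^j_n,&(s,a)\in\C^j,\\ \hat v_n(s)-3\theta,&(s,a)\notin\C.\end{cases}
\]
The number $(U_n+W_n)(s,a)$ is within $2\theta$ of $\hat v_n(s)$ on $\C$, and it is at most $\hat v_n(s)-2\theta$ off $\C$. At each state of an optimal class, its maximum is therefore attained by a critical action. On $\C^j$, $U_n-Z^j_n$ is constant, and so
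\[
\alpha_n\big(T(U_n+W_n)-U_n\big)=\Delta Z^j_n\le\Delta U_n.
\]
For $(s,a)\notin\C$,
\[
T(U_n+W_n)(s,a)\le\hat v_n(s)-6\theta+2\theta=U_n(s,a)-\theta,
\]
while $\Delta U_n(s,a)\ge-\theta\alpha_n$ by (b). In both cases, $U_{n+1}\ge(1-\alpha_n)U_n+\alpha_nT(U_n+W_n)$.

By \eqref{Z} and monotonicity, $\max(Z_n-U_n)$ is nonincreasing. The result follows from the bounds $v_n(s)-3\theta\le U_n(s,a)\le v_n(s)+\eta B+\theta$.
\end{proof}

\subsection{Completion of the Proofs}\label{finish}

For each $k$, let $\bar q_k$ be a nearest point of $\Q_\infty$ to $Q_k$, chosen measurably. Then $Z_k=\bar q_k+c_k\1+o(1)$.

\begin{lemma}[selection]\label{select}
If $\gamma\le2/3$, then almost surely every limit point of $\{Q_n\}$ lies in $\Q^{J_*}_\infty$.
\end{lemma}
\begin{proof}
By Theorem~\ref{geom}, we may assume that $J_*$ omits some class. Let $\delta=b_*-\max_{j\notin J_*}b_j>0$.

Suppose that $Q_l\to q\notin\Q^{J_*}$ along a subsequence, and take $v$ from Lemma~\ref{least}(b). Put
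\[
B_0=\spn(v)+\max_{q'\in\Q_\infty}\spn(Vq'),\qquad L=1+B_0/\delta.
\]
For $l$ in the subsequence, let $k$ be the last index with $\tau_l-\tau_k\ge L$. Since $\tau_n\to\infty$, this index exists for large $l$ and tends to infinity.

We interpolate between $V\bar q_k+c_k\1$ and $v+c_l\1$. Let
\[
e=v-V\bar q_k+\big(c_l-c_k-b_*(\tau_l-\tau_k)\big)\1,\qquad
v_n=V\bar q_k+\big(c_k+b_*(\tau_n-\tau_k)\big)\1+\frac{\tau_n-\tau_k}{\tau_l-\tau_k}\,e.
\]
By convexity, $v_n\in\U$. On $\cR^{J_*}$ we have $v=Vq$, so \eqref{lln} and \eqref{lower} give $e\ge-o(1)$ there. Since $\spn(e)\le B_0\le\delta L$, it follows that $e\ge-\delta L-o(1)$ at all states. Thus, for every class $j$,
\[
v^j_{n'}-v^j_n\ge b_j(\tau_{n'}-\tau_n)-o(1),\qquad k\le n\le n'\le l.
\]
Also $\Delta v_n\ge-K\alpha_n^{3/2}\1$. By \eqref{lln}, Lemma~\ref{upper} applies with $B=2B_0$ and any fixed small $\theta$, once $l$ is large. Letting $l\to\infty$ and then $\theta\to0$ gives $Vq\le v$. This contradicts the choice of $v$.
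\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and Proposition~\ref{nosel}]
By \eqref{Z}, for every $q\in\Q$ and large $n$,
\begin{equation}\label{fejer}
\|Z_{n+1}-q\|\le\|Z_n-q\|+\alpha_n\|W_n\|.
\end{equation}
For $\gamma>2/3$, the last term is summable by Lemma~\ref{fluct}. So $Z_n$ is bounded, and $\|Z_n-q\|$ converges for each $q\in\Q$. As $Z_n$ has a limit point in $\Q$, it converges to some $Z_\infty\in\Q$. Since $f(Q_n)\to0$, we get $Q_n\to Z_\infty-u^{-1}f(Z_\infty)\1$.

For the proposition, start the blocks and the auxiliary sequences at iteration $k$. Fix $\epsilon\in(0,\gamma/2)$ with $\sum_n\alpha_n^{3/2}n^\epsilon<\infty$. By Assumption~\ref{as} and \eqref{mom}, with probability tending to one, no block is stopped and $\beta_m\le n_m^\epsilon$ for all $m$. On this event, for large $k$, the recursions in the proof of Lemma~\ref{fluct} give $d_m\le1$ and $\Lambda_n\le Kn^\epsilon$ throughout, with deterministic $K$. Then \eqref{fejer} yields $\|Z_\infty-q\|\le K\sum_{n\ge k}\alpha_n^{3/2}n^\epsilon$, which tends to zero.
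\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Here $t_n$ is bounded. So $N^j_n$ converges, and by Proposition~\ref{speed}, $z^j_n-b_j\tau_n$ converges for every $j$.

Apply Lemma~\ref{upper} with $v_n=b_*\tau_n\1$, $\theta=\kappa/6$, a large fixed $k$, and arbitrary $l$. It shows that $Z_l-b_*\tau_l\1$ is bounded above. For $j\in J_*$, the eventually nondecreasing sequence $\ell^j_n$ in \eqref{lower} is therefore bounded, and it converges. Hence $Z_n(i)-b_*\tau_n$ converges for all $i\in\C^j$, $j\in J_*$.

All limit points of $Q_n$ thus agree on these pairs up to a common constant. They lie in $\Q^{J_*}_\infty$ by Lemma~\ref{select}. Since \eqref{coord} is injective, they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By Lemma~\ref{select} and separability, it suffices to show that a given $q\in\Q^{J_*}_\infty$ is a.s.\ a limit point.

Fix rationals $\theta\in(0,\kappa/24]$ and $\epsilon\in(0,1/2]$. Since $t_n\to\infty$, we can divide time into consecutive windows $[k,l]$, with $l$ the first index such that $t_l-t_k\ge\epsilon$. On each window, put
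\[
e=\frac{Vq-V\bar q_k}{t_l-t_k},\qquad x_n=\big(N^j_n-N^j_k-(t_n-t_k)e^j\big)_{j\in J_*}.
\]
The vector $e$ is $\F_k$-measurable and has a deterministic bound. Call the window \emph{good} if the Euclidean norm $|x_n|$ stays below $\theta$ throughout it.

\emph{Step 1: almost surely, infinitely many windows are good.} This is a tube estimate of the kind used in support theorems for diffusions \citep{SV}. Let $g(x)=\varrho^2$, where $\varrho=\theta^2-|x|^2$, and let
\[
a^j_n=\sum_{i\in\C^j}\sigma_i^2\big(\partial_i\phi_j(\zeta^j_n)\big)^2.
\]
As $\nabla\phi_j$ is a probability vector, $a^j_n$ lies in a deterministic interval $[c,K]$ with $c>0$. For $|x|<\theta$ and a sufficiently large constant $A$,
\begin{equation}\label{tube}
Ag-\sum_{j\in J_*}e^j\partial_jg+\frac12\sum_{j\in J_*}a^j_n\partial_{jj}g\ \ge\ A\varrho^2-K\varrho+4c(\theta^2-\varrho)\ \ge\ 0.
\end{equation}

Let $l'$ be the earlier of $l$ and the first time that $|x_n|\ge\theta$. Expand the increments of $\Psi_n=\exp(A(t_n-t_k))g(x_n)$ to second order for $k\le n<l'$, with remainders $O(\alpha_n^3)$.

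Apply Lemma~\ref{avg} to the quadratic terms, set to zero for $l'\le n<l$ and concatenated over the windows. Part (a) replaces them by their conditional means. Part (b) then replaces each $I_n(i)$ by $1$. Here the coefficients have increments $o(\alpha_n^2)$, apart from two jumps of size $O(\alpha_n^2)$ per window. The resulting drift is nonnegative by \eqref{tube}. Therefore, almost surely, as $k\to\infty$,
\[
\Psi_{l'}-\theta^4\ge\Xi-o(1),\qquad\Xi=\sum_{n=k}^{l'-1}\exp(A(t_n-t_k))\sum_{j\in J_*}\partial_jg(x_n)\Delta N^j_n.
\]

On a window that is not good, $|x_{l'}|=\theta+O(\alpha_k)$. Then $\Psi_{l'}=o(1)$, and so $\Xi\le-\theta^4+o(1)$. But the variables $\Xi$ of successive windows are martingale differences with bounded variances, so their averages tend to zero a.s. Hence infinitely many windows are good. This holds simultaneously for all our rational $\theta$ and $\epsilon$.

\emph{Step 2: good windows end near $q$ on the selected classes.} Fix a sample path and $\theta$. Choose $\epsilon$ so that $K\epsilon\le\theta$, where $K$ is the constant that Proposition~\ref{speed} provides on this path. On a good window, let
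\[
v_n=V\bar q_k+(t_n-t_k)e+\big(c_k+b_*(\tau_n-\tau_k)\big)\1\in\U.
\]
For $j\in J_*$ and large $k$, Proposition~\ref{speed} gives
\begin{equation}\label{track}
\big|(z^j_{n'}-z^j_n)-(v^j_{n'}-v^j_n)\big|\le4\theta,\qquad k\le n\le n'\le l.
\end{equation}
For $j\notin J_*$, condition (c) of Lemma~\ref{upper} follows from \eqref{lln2}, because $b_j<b_*$ and $t_{n'}-t_n\le\sqrt{\alpha_k}(\tau_{n'}-\tau_n)$. Condition (b) holds for large $k$, and condition (a) holds with $B$ independent of $\theta$ and $\epsilon$.

Lemma~\ref{upper}, with $4\theta$ in place of $\theta$, gives $VZ_l\le v_l+K'\theta\1$, where $K'$ is independent of $\theta$ and $\epsilon$. By \eqref{lower} and \eqref{track}, $VZ_l\ge v_l-5\theta$ on $\cR^{J_*}$. Since $v_l-Vq$ is constant, the span of $VQ_l-Vq$ on $\cR^{J_*}$ is at most $(K'+6)\theta$ for infinitely many $l$.

Letting $\theta\to0$ produces a limit point $q'$ for which $Vq'-Vq$ is constant on $\cR^{J_*}$. By Lemma~\ref{select} and the injectivity of \eqref{coord}, $q'=q$.
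\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}(c)]
If the claim fails, then $Z_n$ restricted to $\C^j$ eventually obeys the same nonexpansive recursion \eqref{Z} as $Z^j_n$. Their difference is then bounded. For $j'\in J_*$, \eqref{lower} gives $Z_n\ge z^{j'}_n-K$ on $\C^{j'}$, and \eqref{lln2} gives $z^{j'}_n-z^j_n\to\infty$. This contradicts the boundedness of $\spn(Z_n)$.
\end{proof}

\section{Conclusions and Discussion}\label{s6}

The $n^*-1$ degrees of freedom of $\Q_\infty$ all remain available to RVI Q-learning when $\gamma>2/3$. For $\gamma\le2/3$, maximization bias reduces their number to $|J_*|-1$. The remaining ones settle if $\gamma>1/2$ and are explored forever if $\gamma\le1/2$. Every limit point solves the optimality equation, so the learned reward rate is unaffected. The learned differences in value between optimal classes, however, can be determined by noise levels and sampling frequencies.

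Our results require a Markovian schedule with a fixed transition law, balanced step sizes, and noise at every critical pair. They do not cover $\epsilon$-greedy exploration, where the frequencies that determine the indices depend on the iterates. Nor do they cover the local clocks $\nu_n(i)^{-\gamma}$ with unequal frequencies, for which the RVI term no longer shifts all components equally on average. The options algorithms of \citet{WYS} are a natural next case, since adding an option that follows critical actions creates a tie with the primitive actions it uses.

\begin{thebibliography}{99}\small
\bibitem[Abounadi et~al.(2001)]{ABB} J.~Abounadi, D.~Bertsekas, and V.~S. Borkar. Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 40, 2001.
\bibitem[Anantharaman et~al.(2005)]{AIPS} N.~Anantharaman, R.~Iturriaga, P.~Padilla, and H.~S\'anchez-Morgado. Physical solutions of the Hamilton--Jacobi equation. \emph{Discrete Contin. Dyn. Syst. B}, 5, 2005.
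\bibitem[Benveniste et~al.(1990)]{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Bravo and Cominetti(2024)]{BC} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM J. Control Optim.}, 62, 2024.
\bibitem[Chen and Nanda(2025)]{CN} Z.~Chen and P.~Nanda. From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743, 2025.
\bibitem[Cominetti et~al.(2014)]{CSV} R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199, 2014.
\bibitem[Gilbarg and Trudinger(2001)]{GiT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
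\bibitem[Goldman and Tucker(1956)]{GT} A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem[Hoffman(1952)]{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem[Kar et~al.(2026a)]{Kar1} A.~Kar, S.~Chandak, R.~Singh, and S.~Bhatnagar. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676, 2026.
\bibitem[Kar et~al.(2026b)]{Kar2} A.~Kar, S.~Chandak, R.~Singh, and S.~Bhatnagar. Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720, 2026.
\bibitem[Katzenberger(1991)]{Kat} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Li et~al.(2022)]{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.
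\bibitem[Puterman(1994)]{Put} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Schweitzer and Federgruen(1978)]{SF} P.~J. Schweitzer and A.~Federgruen. The functional equations of undiscounted Markov renewal programming. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem[Stroock and Varadhan(1972)]{SV} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symposium}, vol.~3, 1972.
\bibitem[Thrun and Schwartz(1993)]{TS} S.~Thrun and A.~Schwartz. Issues in using function approximation for reinforcement learning. In \emph{Proc. Connectionist Models Summer School}, 1993.
\bibitem[Wan et~al.(2021)]{WNS} Y.~Wan, A.~Naik, and R.~S. Sutton. Learning and planning in average-reward Markov decision processes. In \emph{ICML}, 2021.
\bibitem[Wan et~al.(2024)]{WYS} Y.~Wan, H.~Yu, and R.~S. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262, 2024.
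\bibitem[Yu et~al.(2025)]{YWS} H.~Yu, Y.~Wan, and R.~S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.
\bibitem[Zhang et~al.(2024)]{ZHCX} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem[Zhang and Xie(2026)]{ZX} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\end{thebibliography}

\end{document}
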